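\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3truecm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\omega}}
\newcommand{\hi}{\overline{\omega}}

\begin{document}
\title[Densities for the travel cost]
{Densities for the travel cost of the multidimensional simple random walk in nonnegative random potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the law of the cost paid by the simple random walk on $\Z^d$, $d\geq2$, to reach a site $x\neq0$
through an i.i.d.\ nonnegative potential which is not almost surely constant.
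We show that this law is absolutely continuous, even if the potential takes only two values.
When the potential is bounded, the density is bounded by a constant independent of $x$,
and for each $x$ it is infinitely differentiable if $d\geq3$ and H\"older continuous if $d=2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Fix $d\geq2$. We denote by $(S_k)_{k\geq0}$ the simple random walk on $\Z^d$,
and by $P^y$ and $E^y$ its law and expectation when $S_0=y$.
A potential is an element $\omega$ of $[0,\infty)^{\Z^d}$.
Under $\P$, its values are independent and have a common law $\nu$.
Put $H(x):=\inf\{k\geq0;S_k=x\}$ and
\[
 e(y,x,\omega):=E^y\Biggl[\exp\Biggl\{-\sum_{k=0}^{H(x)-1}\omega(S_k)\Biggr\};\,H(x)<\infty\Biggr].
\]
The travel cost from $y$ to $x$ is $a(y,x,\omega):=-\log e(y,x,\omega)$.
The argument $\omega$ is usually omitted.
Normalizing the weight which defines $e(0,x)$ gives a probability measure $Q_\omega^{0,x}$ on paths.

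The fluctuations of $a(0,x)$ have been bounded from above by several authors.
Zerner~\cite{Zer} bounded its variance linearly in $\|x\|_1$.
Kubota~\cite{Kub} proved, on the scale $\|x\|_1^{1/2}$, an exponential bound for the upper tail
when $\nu$ has an exponential moment, and a Gaussian bound for the lower tail when $\nu$ has a second moment.
Both works need a positivity condition on the potential if $d=2$.

We ask the opposite question:
\emph{how much mass can the law of $a(0,x)$ put on a very short interval?}
If $\nu$ has a bounded density, then so does $a(0,x)$, because $\partial a(0,x)/\partial\omega(0)\geq1$.
If $\nu$ is discrete, it is not clear that a density exists at all.
The first passage time, which is the zero temperature counterpart of the travel cost,
takes only countably many values when the weights take two values.

\subsection{Main results}
We use two assumptions:
\begin{enumerate}
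 \item[\bf(B1)] $\nu$ is not a point mass.
 \item[\bf(B2)] $\nu([0,M])=1$ for some $M<\infty$.
\end{enumerate}
They allow an atom at $0$, also when $d=2$. In particular, Bernoulli potentials satisfy both.

Our principal result is an anti-concentration inequality which is uniform in the target.

\begin{thm}\label{thm:uniform}
Let $d\geq2$ and assume (B1) and (B2).
There is $C<\infty$, depending only on $d$ and $\nu$, such that for every $x\neq0$
the travel cost $a(0,x)$ has a continuous density bounded by $C$. In particular,
\[
 \sup_{x\neq0}\,\sup_{t\in\R}\,\P\bigl(t\leq a(0,x)\leq t+r\bigr)\leq Cr,\qquad r>0.
\]
\end{thm}

The existence of a density needs no moment condition.

\begin{thm}\label{thm:ac}
Let $d\geq2$ and assume (B1). For every $x\neq0$, the law of $a(0,x)$ is absolutely continuous.
\end{thm}

For a fixed target and a bounded potential, the density is more regular.

\begin{thm}\label{thm:smooth}
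Assume (B1) and (B2), and fix $x\neq0$.
\begin{enumerate}
 \item If $d\geq3$, then the density of $a(0,x)$ belongs to $C^\infty(\R)$.
 \item If $d=2$, then it is H\"older continuous.
  Moreover, for each $k\in\N$ there is $\beta_0=\beta_0(k,x,\nu)>0$ such that
  $a(0,x,\beta\omega)$ has a density in $C^k(\R)$ whenever $0<\beta\leq\beta_0$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:sharp}
(1) Absolute continuity can fail for $d=1$. There the Markov property gives
\[
 e(0,1)=\frac{1}{2e^{\omega(0)}-e(-1,0)}.
\]
If $\nu$ is supported on $\{1,2\}$, the two resulting maps of $[0,1]$ have Lipschitz constants smaller than $1/2$.
Hence $e(0,1)$ lies in a deterministic set of Lebesgue measure zero.

(2) In Theorems~\ref{thm:uniform} and \ref{thm:smooth}, (B2) cannot be replaced by
the exponential moment condition of \cite{Kub}.
Let $\nu(\{0\})=1/2$ and $\nu((t,\infty))=e^{-\gamma t}/2$ for $t\geq0$, with $0<\gamma<1/(2d-1)$.
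If $\omega(0)=0$ and $\omega>t$ at all neighbors of $0$ other than $e_1$,
then $0\leq e(0,e_1)-1/(2d)\leq e^{-t}$. Thus
\[
 \P\bigl(|a(0,e_1)-\log(2d)|\leq2de^{-t}\bigr)\geq2^{-2d}e^{-(2d-1)\gamma t},
\]
and the density of $a(0,e_1)$ is unbounded.
\end{rem}

We leave the following problems open under (B1) and (B2):
\begin{itemize}
 \item Is the density infinitely differentiable when $d=2$?
 \item Does its supremum tend to zero as $\|x\|_1\to\infty$ when $d=2$?
\end{itemize}
For the first problem, the plane is a borderline case.
There are about $n^{d-1}$ sites at distance $n$, and their influences are exponentially small in $n$.
A linear model for $d=2$ is therefore $\sum_n3^{-n}\sum_{i\leq n}\eta_{n,i}$, with independent fair coins $\eta_{n,i}$.
Its characteristic function is only polynomially small along the frequencies $2\pi3^k$.
A positive answer would thus have to exploit more than the sizes of the influences.
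As for the second problem, no decay is expected for $d\geq4$ at weak disorder.
In that regime Ioffe--Velenik~\cite{IofVel} proved convergence of the ratio of
the quenched and annealed point-to-hyperplane partition functions.

\subsection{Earlier literature}
Besides \cite{Kub,Zer}, upper bounds on the fluctuations for bounded and strictly positive potentials
are due to Ioffe--Velenik~\cite{IofVel} and Sodin~\cite{Sod}.
In the opposite direction, Elboim~\cite{Elb} showed that the planar first passage time from $0$ to $x$
falls in a unit interval with probability $O((\log\|x\|_1)^{-1/2})$.
His result concerns large scales and assumes absolutely continuous weights.
We know of no earlier proof that the travel cost has a density for a discrete potential in any dimension $d\geq2$.

In dimension one, the question is about random continued fractions.
If $\nu$ is uniform on $\{0,\kappa\}$, then $1-e(0,1)$ is the continued fraction of Lyons~\cite{Lyo}
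with parameter $2(e^\kappa-1)$.
He proved that its law is singular when the parameter exceeds a threshold.
Simon--Solomyak--Urba\'nski~\cite{SSU} proved absolute continuity for almost every parameter
in an interval below it.
Inside the spectrum of the one-dimensional Anderson--Bernoulli model,
Bourgain~\cite{Bou} obtained smoothness of the density of states for a class of small algebraic couplings.
Theorems~\ref{thm:uniform} and \ref{thm:ac} show that for $d\geq2$ the travel cost has
neither a threshold nor exceptional parameters.

Closest in spirit is the work of Chulaevsky~\cite{Chu}.
He observed that many exponentially small contributions of distant sites produce smoothness in higher dimensions
when they add up linearly.
He conjectured that this mechanism also acts in the lattice Anderson--Bernoulli model, where the dependence is nonlinear.
That is also the mechanism behind our results, and our task is to control the nonlinearity.
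We make no claim about the density of states.

Several of our tools are borrowed.
Conditioning on all but a set of free sites comes from Bourgain--Kenig~\cite{BouKen},
and the reduction to coins is a Bernoulli decomposition, see \cite{AGKW}.
These works use Sperner's lemma, whose bound is a negative power of the number of free sites.
With exponentially decaying influences, this is only logarithmic in the length of the interval.
The potential is revealed adaptively, for a different purpose, by Li--Liu--Zhang~\cite{LLZ}.
Densities are obtained one scale at a time in \cite{DebRom,Kit},
and Picard~\cite{Pic} estimated characteristic functions by integration by parts with finite differences.
Finally, Lemma~\ref{lem:green}(4) is a form of the rank-one perturbation formula of \cite[Lemma~12]{Zer},
and Lemma~\ref{lem:typical}(2) is a variant of the estimates on the range in \cite{Kub} and \cite[Lemma~3.2]{Sod}.

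\subsection{Organization of the paper}
Section~\ref{sect:prep} collects identities for the Green function.
It also reduces all three theorems to estimates at frequencies of order $2^j$, for large $j$.

Section~\ref{sect:uniform} proves Theorem~\ref{thm:uniform}.
We resample the potential at sites whose influence on $a(0,x)$ is roughly $2^{-j}$.
When $x$ is far away, such sites can interact strongly, since many of them may lie on one unlikely route to $x$.
We therefore select them with weights,
and an energy estimate shows that the walk collects only a small part of the total weight
(Proposition~\ref{prop:weights}).
Repeated integration by parts then gives the required cancellation.

Section~\ref{sect:fixed} proves Theorems~\ref{thm:ac} and \ref{thm:smooth}, independently of Section~\ref{sect:uniform}.
For a fixed target, a level set of $e(\cdot,x)$ can be located without looking at the coins on it.
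These coins give a cancellation which is exponential in their number (Proposition~\ref{prop:scale}).

We write $y\sim z$ for nearest neighbors, and $e_1$ for the first coordinate vector.
The letters $c$ and $C$ denote positive finite constants which may change from line to line.
Numbered constants keep their values within a section.

\section{The Green function and a criterion for densities}\label{sect:prep}

\subsection{The killed Green function}
Fix $x\neq0$. For $y,z\neq x$, let
\[
 g(y,z)=g_\omega(y,z):=\sum_{n\geq0}E^y\Biggl[\exp\Biggl\{-\sum_{k=0}^n\omega(S_k)\Biggr\};\,S_n=z,\,n<H(x)\Biggr].
\]
This kernel is finite and symmetric. It is strictly positive because $\Z^d\setminus\{x\}$ is connected.
Sums against $g$ run over $\Z^d\setminus\{x\}$. Set
\[
 u(y):=g(y,0),\qquad v(y):=e(y,x),\qquad p(y):=\frac{u(y)v(y)}{v(0)},
\]
with $v(x)=1$. A subscript indicates the potential when necessary.

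\begin{lem}\label{lem:green}
The following hold for all potentials and all $y\neq x$.
\begin{enumerate}
 \item We have $v(y)=(2d)^{-1}\sum_{z\sim x}g(y,z)$.
  If $z\sim z'$, then $v(z')\geq(2d)^{-1}e^{-\omega(z')}v(z)$.
  The same inequality holds for $g(y,\cdot)$ if $z,z'\neq x$.
 \item $\sum_zg(y,z)(e^{\omega(z)}-1)\leq1$.
 \item Let $\sigma\leq\omega$, and let $\Delta$ be multiplication by $e^\omega-e^\sigma$. Then
 \[
  g_\sigma-g_\omega=g_\sigma\Delta g_\omega=g_\omega\Delta g_\sigma,\qquad
  v_\sigma-v_\omega=g_\sigma\Delta v_\omega=g_\omega\Delta v_\sigma.
 \]
 \item If in addition $\sigma$ and $\omega$ differ only at one site $z\neq x$,
  then $g_\omega\leq g_\sigma\leq\alpha g_\omega$ entrywise, where
 \[
  \alpha:=1+\Delta(z)g_\sigma(z,z)=\bigl(1-\Delta(z)g_\omega(z,z)\bigr)^{-1}.
 \]
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) follows by decomposing a path at its first or last step.
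In (2), the sum telescopes along each path.
For (3), change the factors $e^{-\omega(S_k)}$ into $e^{-\sigma(S_k)}$ one at a time,
in increasing or in decreasing order of $k$, and use $e^{-\sigma}-e^{-\omega}=e^{-\sigma}\Delta e^{-\omega}$.

In the situation of (4), part (3) gives $g_\sigma(y,z)=\alpha g_\omega(y,z)$.
The case $y=z$ yields $\alpha=1+\alpha\Delta(z)g_\omega(z,z)$, which is the second formula for $\alpha$.
The strong Markov property at $H(z)$ shows that $g_\omega(y,z)g_\omega(z,y')\leq g_\omega(z,z)g_\omega(y,y')$. Hence
\[
 g_\sigma(y,y')=g_\omega(y,y')+\alpha\Delta(z)g_\omega(y,z)g_\omega(z,y')\leq\alpha g_\omega(y,y').\qedhere
\]
\end{proof}

We call the inequalities in (1) the Harnack inequalities.
Let $\partial_y$ be the derivative with respect to the variable $e^{\omega(y)}$.
By (3) and (4), $g$ is smooth in any finite set of these variables,
and $\partial_yg(z,z')=-g(z,y)g(y,z')$. Therefore, for $h\in\{u,v\}$,
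\begin{equation}\label{eq:deriv}
 \partial_{y_1}\cdots\partial_{y_l}h(z)
 =(-1)^l\sum g(z,y_{i_1})g(y_{i_1},y_{i_2})\cdots g(y_{i_{l-1}},y_{i_l})h(y_{i_l}),
\end{equation}
where the sum is over all permutations $(i_1,\dots,i_l)$. In particular,
\[
 \partial_ya(0,x)=p(y),
\]
so that $p(y)$ measures the influence of the site $y$.

For $h\in\{u,v\}$, the \emph{$h$-chain} $(X_k)$ on $\Z^d\setminus\{x\}$ jumps from $y$ to a neighbor $z\neq x$
with probability $e^{-\omega(y)}h(z)/(2d\,h(y))$, and is killed with the remaining probability.
If $K_h(y,z):=g(y,z)h(z)/h(y)$, then $K_hf(y)$ is the expectation of $\sum_ke^{-\omega(X_k)}f(X_k)$
for the $h$-chain started at $y$.
The $v$-chain has a finite lifetime, and when started at $0$ it is the walk under $Q_\omega^{0,x}$ before time $H(x)$.
Note that
\begin{equation}\label{eq:dual}
 K_v(0,y)=p(y),\qquad p(y)K_v(y,z)=p(z)K_u(z,y).
\end{equation}

A path from $y$ visits at least $\|y-x\|_1$ distinct sites before it reaches $x$. Hence
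\begin{equation}\label{eq:annealed}
 \E[v(y)]\leq\rho^{\|y-x\|_1},\qquad\rho:=\E[e^{-\omega(0)}],
\end{equation}
and $\rho<1$ unless the potential vanishes almost surely.

\subsection{A criterion for densities}
Fix an even Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
 \phi_j(t):=2^j\phi(2^jt),\qquad\psi_j:=\phi_j-\phi_{j-1},\qquad\chi_j(t):=2^j(1+2^j|t|)^{-2}.
\]
Then $\hat\psi_j$ is supported in $\{2^{j-1}\leq|\xi|\leq2^{j+1}\}$.

\begin{lem}\label{lem:criterion}
Let $\mu$ be a probability measure on $\R$ such that
\[
 |\mu*\psi_j(t)|\leq\delta_j\bigl(1+\mu*\chi_j(t)\bigr),\qquad t\in\R,\ j>j_0,
\]
where $\sum_{j>j_0}\delta_j\leq K<\infty$.
Then $\mu$ has a continuous density, bounded by a constant which depends only on $j_0$ and $K$.
If $\delta_j=O(2^{-\alpha j})$ for a noninteger $\alpha>0$, this density belongs to the H\"older class $C^\alpha$.
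\end{lem}
\begin{proof}
Choose an integrable $\tilde\chi\geq\chi_0$ whose Fourier transform is supported in $[-1/2,1/2]$.
A multiple of the convolution of $\chi_0$ with a Fej\'er kernel will do.
Put $\tilde\chi_j(t):=2^j\tilde\chi(2^jt)$ and $m_j:=\|\mu*\phi_j\|_\infty$. Then
\[
 \mu*\chi_j\leq\mu*\tilde\chi_j=\mu*\phi_{j-1}*\tilde\chi_j\leq Cm_{j-1}.
\]
It follows that $1+m_j\leq(1+C\delta_j)(1+m_{j-1})$.
Since $m_{j_0}\leq C2^{j_0}$, the sequence $(m_j)$ is bounded in terms of $j_0$ and $K$,
and $\|\mu*\psi_j\|_\infty=O(\delta_j)$.
Thus $\mu*\phi_j$ converges uniformly, and its limit is the density of $\mu$.
By Bernstein's inequality, the $k$-th derivative of $\mu*\psi_j$ is $O(2^{kj}\delta_j)$.
Summing over $j$ gives the last assertion.
\end{proof}

\section{The uniform bound for the density}\label{sect:uniform}
In this section we assume (B1) and (B2), and all potentials take values in $[0,M]$.
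Constants depend only on $d$ and $\nu$, and $j$ is always larger than such a constant.
In particular, none of them depends on $x$.
By (B1), we can fix $\kappa>0$ with
\begin{equation}\label{eq:kappa}
 \P(\omega(0)\geq\kappa)>0,\qquad\inf_{t\in\R}\P(|\omega(0)-t|\geq\kappa)>0.
\end{equation}

\subsection{Typical potentials}
Put $\delta:=10^{-4}$ and $c_0:=e^{-M}/(4d)$.
Let $R_1:=C_0(\|x\|_1+j)$, where the integer $C_0\geq2$ is chosen in Lemma~\ref{lem:typical}.
Let $R_2$ be the largest integer with $(2R_2+1)^{d-1}R_2^{-2\delta}\leq c_02^j$. Define
\[
 R:=R_1\wedge R_2,\qquad\tau:=R^\delta,\qquad\epsilon:=2^{-j}\tau^{-2},\qquad s(y):=p(y)/\epsilon.
\]
We have $R\geq C_0j$ for large $j$.
The notation $A\lesssim B$ means $A\leq C(\log R)^CB$.

Let $V:=([-R,R]^d\cap\Z^d)\setminus\{x\}$.
A \emph{plate} is a set of the form $\{y\in[-R,R]^d\cap\Z^d;y_i=n\}$, $|n|\leq R$, which does not contain $x$.
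By the choice of $R_2$, every plate $\Pi$ satisfies
\begin{equation}\label{eq:plate}
 \epsilon\,\#\Pi\leq c_0,\qquad\text{and}\qquad\epsilon\,\#\Pi\geq c\quad\text{if }R=R_2.
\end{equation}

\begin{lem}\label{lem:typical}
One can choose $C_0$ so that there is an event $G_j$ with $R^{10d}\,\P(G_j^c)\leq4^{-j}$ on which the following hold.
\begin{enumerate}
 \item If $\sigma$ differs from $\omega$ at no more than $13$ sites, all in $V$,
  then $g_\omega\lesssim g_\sigma\lesssim g_\omega$ entrywise.
 \item $K_h\one_V\lesssim R$ on $V$, for $h\in\{u,v\}$.
 \item At least $cR$ plates $\Pi$ satisfy
 \begin{equation}\label{eq:goodplate}
  \sum_{y\in\Pi}s(y)\one_{\{s(y)\geq1\}}\geq R^{d-1}\qquad\text{and}\qquad\min_{y\in\Pi}s(y)\lesssim1.
 \end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
By the Harnack inequalities, $h(z)\leq e^{C_1R}h(y)$ for $y,z\in V$ and $h\in\{u,v\}$.
Let $T_n$ be the time at which the walk reaches its $n$-th distinct site of $V$, and put
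\[
 Z_n(y):=E^y\Biggl[\exp\Biggl\{-\sum_{k<T_n}\omega(S_k)\Biggr\};\,T_n<\infty\Biggr].
\]
Then $\E[Z_n(y)]\leq\rho^{n-1}$. Let $G_j$ be the event that
\begin{itemize}
 \item $\omega\geq\kappa$ at $14$ or more sites of $V$;
 \item $\sum_{y\in V}\sum_{n>C_2R}Z_n(y)\leq e^{-C_1R}$;
 \item in the case $R=R_1$, $v(z)\leq\rho^{R/4}$ whenever $\|z\|_\infty=R$.
\end{itemize}
If $C_2$ is large, Markov's inequality and \eqref{eq:annealed} give $\P(G_j^c)\leq Ce^{-cR}$,
with $c$ independent of $C_0$.
As $R\geq C_0j$, the stated bound follows when $C_0$ is large.

(1) Such a $\sigma$ satisfies $\sigma(z)\geq\kappa$ for some $z\in V$.
For $y\in V$, the simple random walk started at $y$ visits $y$ on average at most $C\log R$ times before hitting $z$,
see \cite[Chapter~4]{LawLim}.
The strong Markov property and Lemma~\ref{lem:green}(2) then give
\begin{equation}\label{eq:diag}
 g_\sigma(y,y)\leq C\log R+g_\sigma(z,y)\leq C\log R+(e^\kappa-1)^{-1}\lesssim1.
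\end{equation}
Now pass from $\omega$ to $\sigma$ one site at a time, and apply Lemma~\ref{lem:green}(4).

(2) Let $q_n$ be the probability that the $h$-chain from $y\in V$ visits at least $n$ distinct sites of $V$.
Then $q_n\leq1\wedge e^{C_1R}Z_n(y)$.
Decomposing at the first visit to each site and using \eqref{eq:diag}, we get
\[
 K_h\one_V(y)\leq\max_{z\in V}g(z,z)\sum_{n\geq1}q_n\lesssim C_2R+1.
\]

(3) We first find $cR$ parallel plates with the first property in \eqref{eq:goodplate}.
Suppose that $\|x\|_1\geq j$. Then $R':=\|x\|_\infty\wedge R\geq cR$.
Under $Q_\omega^{0,x}$, the walk reaches the boundary of $[-R',R']^d$ no later than $H(x)$.
For some face, it first does so through that face with probability at least $1/(2d)$.
On this event it has previously visited each of $R'-1$ fixed parallel plates.
The mean number of visits to $y$ before $H(x)$ is $e^{\omega(y)}p(y)$,
so each of these plates satisfies $\sum_\Pi p\geq2c_0$. By \eqref{eq:plate},
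\[
 \sum_{y\in\Pi}s(y)\one_{\{s(y)\geq1\}}\geq\frac{2c_0}{\epsilon}-\#\Pi\geq\#\Pi\geq R^{d-1}.
\]
Suppose next that $\|x\|_1<j$, so that $R\leq2C_0j$. By symmetry, assume $x_1\leq0$.
Since $p(0)\geq e^{-M}$, the Harnack inequalities give
$s(ne_1)\geq2^je^{-M}(2de^M)^{-2n}\geq R^{d-1}$ for $1\leq n\leq cj$.
We take the corresponding plates $\{y_1=n\}$.

It remains to check the second property.
If $R=R_2$, then $\sum_Vp\lesssim R$ by (2) and \eqref{eq:dual}.
Hence half of our plates satisfy $\sum_\Pi p\lesssim1$, and \eqref{eq:plate} gives $\min_\Pi s\lesssim1$.
If $R=R_1$, we use that every plate contains a site $z$ with $\|z\|_\infty=R$. At such a site,
\[
 p(z)\leq g(0,0)\,\rho^{R/4}(2de^M)^{\|x\|_1}\leq\epsilon,
\]
provided that $C_0$ and $j$ are large.
\end{proof}

\subsection{Weights for resampling}
We now give weight to two kinds of sites with $s(y)$ close to $1$:
those in a plate which contains many such sites, and those joined by a short path to a set of much larger total influence.
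The weights are built from $u$ and $v$ without subtraction, which will make them easy to differentiate.

Put $\ell:=\lfloor R^{1/4}\rfloor$ and $m:=12+(2d+2)/\delta$, so that
\begin{equation}\label{eq:m}
 \tau^{12-m}=R^{-2d-2}.
\end{equation}
For $y,z$ in a plate $\Pi$, let $J(y,z)\subset\Pi$ be the shortest lattice path from $y$ to $z$
which adjusts the coordinates in the order $1,\dots,d$.
If $J=J(y,z)$ has at most $\ell$ sites, set
\[
 b(y,z):=\ell\,\Biggl\{s(y)^m+\sum_{z'\in J}s(z')^{-m}+\Biggl(\frac1\ell\sum_{z'\in J}s(z')\Biggr)^{-m}\Biggr\}^{-1}.
\]
Otherwise set $b(y,z):=0$. Finally, define
\[
 b_\Pi(y):=\frac{1}{\ell\,(s(y)^m+s(y)^{-m})}+\sum_{z\in\Pi}b(y,z),\qquad
 w(y):=\sum_{\Pi\ni y}\frac{b_\Pi(y)}{1+\sum_{y'\in\Pi}b_\Pi(y')}.
\]
Thus $0<w(y)\leq d$ for $y\in V$, and we put $w:=0$ outside $V$.
Write $\lambda(y):=s(y)\vee s(y)^{-1}$ and $W:=\{y\in V;\lambda(y)\leq\tau\}$.

\begin{prop}\label{prop:weights}
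On $G_j$ we have
\begin{equation}\label{eq:mass}
 R\lesssim\sum_{y\in W}w(y)\leq\sum_{y\in V}w(y)\leq CR,\qquad
 \sum_{y\in V\setminus W}w(y)\lambda(y)^{12}\leq CR^{-2},
\end{equation}
and
\begin{equation}\label{eq:collect}
 K_hw\lesssim I:=\tau^2R^{3/4}\quad\text{on }V,\qquad h\in\{u,v\}.
\end{equation}
\end{prop}

The point is that $I$ is much smaller than the total weight.
The main step is the following estimate in $\ell^2$.

\begin{lem}\label{lem:energy}
On $G_j$, for $h\in\{u,v\}$, the operator $T_h\varphi:=K_h(w\varphi)$ on $\ell^2(V,wp)$ satisfies $\|T_h\|\lesssim I$.
\end{lem}
\begin{proof}
By \eqref{eq:dual}, $T_u$ is the adjoint of $T_v$, so it suffices to treat $T_v$.
Let $\varphi\geq0$, $f:=w\varphi$ and $\Phi:=K_vf$, with $\Phi(x):=0$. For $y\neq x$ put
\[
 \mathcal D(y):=\sum_{z\sim y}\frac{v(z)}{2d\,v(y)}\bigl(\Phi(z)-\Phi(y)\bigr)^2.
\]
If $P_v$ is the transition operator of the $v$-chain, then $\Phi-P_v\Phi=e^{-\omega}f$, and hence
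\[
 \Phi^2-P_v(\Phi^2)=e^{-\omega}(2f\Phi-\mathcal D).
\]
The function $\Phi$ is bounded, since $K_v(y,z)\leq g(z,z)$ and $f$ has finite support.
As the lifetime is finite, $P_v^n(\Phi^2)\to0$. Applying $P_v^n$ and summing over $n$, we obtain
\[
 \Phi^2+K_v\mathcal D=2K_v(f\Phi).
\]
We use this identity twice: we evaluate it at $0$, and we sum it against $p\one_V$.
By \eqref{eq:dual} and Lemma~\ref{lem:typical}(2), the results are
\begin{equation}\label{eq:energy}
 \sum_Vp\,\mathcal D\leq2\langle\varphi,\Phi\rangle,\qquad
 \sum_Vp\,\Phi^2\lesssim R\,\langle\varphi,\Phi\rangle,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product of $\ell^2(V,wp)$.

Next we bound $\langle\Phi,\Phi\rangle$ one plate at a time. Set
$\mathcal E_\Pi:=\sum_\Pi p\,(\ell^{-1}\Phi^2+\ell\,\mathcal D)$.
The first term in $b_\Pi$ is at most $1/\ell$, so it contributes at most $\mathcal E_\Pi$.
For the other terms, let $J=J(y,z)$ have at most $\ell$ sites, and put
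\[
 \lambda(y,z):=\max\Biggl\{s(y),\ \max_Js^{-1},\ \ell\Big/\sum_Js\Biggr\}.
\]
By Schwarz's inequality and the Harnack inequality, every $z'\in J$ satisfies
\[
 \Phi(y)^2\leq2\Phi(z')^2+C\ell\sum_J\mathcal D\leq2\Phi(z')^2+C\ell\lambda(y,z)\sum_Js\,\mathcal D.
\]
Average over $z'$ with weights proportional to $s(z')$, and multiply by $p(y)\leq\epsilon\lambda(y,z)$. This gives
\[
 p(y)\Phi(y)^2\leq C\lambda(y,z)^2\,\mathcal E_\Pi.
\]
Since $b(y,z)\leq\ell\lambda(y,z)^{-m}$, separating the pairs with $\lambda(y,z)>\tau$ and using \eqref{eq:m} yields
\[
 \frac{\sum_{y,z\in\Pi}b(y,z)\lambda(y,z)^2}{1+\sum_\Pi b_\Pi}
 \leq\tau^2+\ell(\#\Pi)^2\tau^{2-m}\leq C\tau^2.
\]
Each site lies in at most $d$ plates. Therefore \eqref{eq:energy} implies
\[
 \langle\Phi,\Phi\rangle\leq C\tau^2\sum_\Pi\mathcal E_\Pi
 \lesssim\tau^2\Bigl(\frac R\ell+\ell\Bigr)\langle\varphi,\Phi\rangle.
\]
Schwarz's inequality and the positivity of the kernel complete the proof.
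\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:weights}]
Each plate contributes at most $1$ to $\sum_Vw$, and there are at most $CR$ plates.
Moreover $w(y)\leq CR^d\lambda(y)^{-m}$, so \eqref{eq:m} gives the last bound in \eqref{eq:mass}.
For the lower bound, it is now enough to show that $\sum_\Pi b_\Pi\gtrsim1$ for every plate satisfying \eqref{eq:goodplate}.

Let $s_*:=(2de^M)^2\vee\min_\Pi s$, so that $s_*\lesssim1$.
For each $z\in\Pi$ with $s(z)\geq1$, choose $y(z)\in\Pi$ with $s(y(z))\leq s_*$, as close to $z$ as possible in the $\ell^1$-norm.
All other sites of $J(y(z),z)$ have $s>s_*$.
By the Harnack inequalities, $s\geq1$ on the whole path.

Suppose that one of these paths has at least $\ell$ sites, or ends at a site with $s(z)\geq\ell$.
After cutting it at its $\ell$-th site if necessary, we get a pair $(y,z)$ with
$b(y,z)\geq\ell/(s_*^m+\ell+1)\gtrsim1$.
Otherwise, every $z\in\Pi$ with $s(z)\geq1$ has $s(z)<\ell$
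and lies within distance $\ell$ of the set $\{y\in\Pi;1\leq s(y)\leq s_*\}$.
By \eqref{eq:goodplate}, this set has at least $cR^{d-1}\ell^{-d}\geq\ell$ elements, since $d\geq2$.
The first terms in $b_\Pi$ then sum to at least $1/(2s_*^m)$. This proves \eqref{eq:mass}.

We turn to \eqref{eq:collect}.
Let $Z:=\{y;w(y)\geq1/R\}$ and $f:=w\one_Z$. By \eqref{eq:mass}, $Z\subset W$.
Lemma~\ref{lem:typical}(2) gives $K_h(w-f)\lesssim1$ on $V$.
By the strong Markov property, $K_hf\leq\max_ZK_hf$ everywhere, so consider $y\in Z$.
Apply Jensen's inequality to $\sum_ke^{-\omega(X_k)}f(X_k)$, and expand its $n$-th power over ordered times.
We find
\[
 (K_hf(y))^n\leq n!\,T_h^n\one_Z(y)
 \leq n!\,\frac{\langle\one_Z,T_h^n\one_Z\rangle}{w(y)p(y)}
 \leq Cn!\,R^2\tau^2\|T_h\|^n.
\]
With $n=\lceil\log R\rceil$, Lemma~\ref{lem:energy} gives $K_hf(y)\lesssim I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
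Abbreviate $a:=a(0,x)$.
Let $\omega^{y,t}$ be $\omega$ with its value at $y$ replaced by $t$,
and let $\nabla_{y,t}F(\omega):=F(\omega^{y,t})-F(\omega)$.
Let $r_y(\omega)$ be the weight $w(y)$ computed in $\omega^{y,0}$, and define
\[
 \mathcal LF:=\sum_{y\in V}r_y\int\nabla_{y,t}F\,\nu(dt).
\]
Since $r_y$ does not depend on $\omega(y)$, we have $\E[F_1\mathcal LF_2]=\E[F_2\mathcal LF_1]$ for bounded $F_1,F_2$.
For $\xi=2^j\zeta$ with $1/2\leq|\zeta|\leq2$,
\[
 (1-\mathcal L)e^{i\xi a}=\Gamma e^{i\xi a},\qquad
 \Gamma:=1+\sum_{y\in V}r_y\int\bigl(1-e^{i\xi\nabla_{y,t}a}\bigr)\,\nu(dt).
\]
Note that $\operatorname{Re}\Gamma\geq1$.
Define functions of $(\omega,\zeta)$ by $A_0:=1$ and $A_{k+1}:=(1-\mathcal L)(A_k/\Gamma)$.
By the symmetry of $\mathcal L$, the quantity $\E[e^{i\xi a}A_k]$ does not depend on $k$.
We always have $|A_{10}|\leq CR^{10d}$, and on $G_j$ we have much more.

\begin{lem}\label{lem:amplitude}
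For $\omega\in G_j$, $1/2\leq|\zeta|\leq2$ and $l\in\{0,1,2\}$, we have
$|\partial_\zeta^lA_{10}(\omega,\zeta)|\leq Cj^{-2}$.
\end{lem}

We finish the proof of the theorem before proving this lemma.
If $\mu$ is the law of $a$, Fourier inversion gives
\[
 \mu*\psi_j(t)=\frac{2^j}{2\pi}\,
 \E\biggl[\int\hat\psi_0(\zeta)\,e^{i2^j\zeta(a-t)}A_{10}(\omega,\zeta)\,d\zeta\biggr].
\]
On $G_j$, the integral is at most $Cj^{-2}(1+2^j|a-t|)^{-2}$ in modulus,
by Lemma~\ref{lem:amplitude} and two integrations by parts in $\zeta$.
On $G_j^c$ we use the crude bound. Hence
\[
 |\mu*\psi_j|\leq Cj^{-2}\mu*\chi_j+C2^jR^{10d}\,\P(G_j^c)\leq Cj^{-2}(1+\mu*\chi_j)
\]
for $j>j_0$, where $C$ and $j_0$ do not depend on $x$.
Lemma~\ref{lem:criterion} now proves the theorem.\qed

\begin{proof}[\bf Proof of Lemma~\ref{lem:amplitude}]
Fix $\omega_0\in G_j$, and let $\pi_y$, $s_0(y)$ and $W_0$ be $w(y)$, $s(y)$ and $W$ computed in $\omega_0$.
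Let $\mathcal N_n$ be the set of pairs $(\omega,\zeta)$ such that $1/2\leq|\zeta|\leq2$
and $\omega$ differs from $\omega_0$ at no more than $n$ sites, all in $V$.
Put $\bar\pi_y:=\pi_y/I$ for $y\in V$.
We add an index $*$, with $\partial_*:=\partial_\zeta$ and $\bar\pi_*:=1$. For $n\leq13$, define
\[
 \|F\|_n:=\sum_{l=0}^n\frac1{l!}\sum_{y_1,\dots,y_l\in V\cup\{*\}}\bar\pi_{y_1}\cdots\bar\pi_{y_l}
 \sup_{\mathcal N_n}|\partial_{y_1}\cdots\partial_{y_l}F|.
\]
These seminorms increase with $n$. The Leibniz rule and the chain rule give
\begin{equation}\label{eq:algebra}
 \|F_1F_2\|_n\leq\|F_1\|_n\|F_2\|_n,\qquad
 \|\Psi(F)\|_n\leq\sum_{l=0}^n\frac{\|F\|_n^l}{l!}\sup_{\mathcal N_n}|\Psi^{(l)}(F)|
\end{equation}
for $\Psi$ holomorphic near the range of $F$.

\emph{Step 1: the weights.}
Call a positive function $F$ \emph{tame} if $\|F\|_{13}\lesssim\inf_{\mathcal N_{13}}F$.
Let $z\in V$ and $h\in\{u,v\}$.
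By Lemmata~\ref{lem:typical}(1) and \ref{lem:green}(1), on $\mathcal N_{13}$ the function $h(z)$
and each factor in \eqref{eq:deriv} agree with their values at $\omega_0$ up to a factor $C(\log R)^C$.
Summing \eqref{eq:deriv} with the help of \eqref{eq:collect}, starting from the last site of each chain,
we see that $h(z)$ is tame.

By \eqref{eq:algebra}, products and reciprocals of tame functions are tame.
Linear combinations with positive coefficients are tame as well, with constants independent of the number of terms.
The functions $p(y)$ and $w(y)$ are obtained from $u$, $v$ and positive constants
by a bounded number of layers of these operations.
Hence they are tame, uniformly in $y\in V$. In particular,
\begin{equation}\label{eq:rates}
 \|r_y\|_{12}\lesssim\pi_y\lesssim\inf_{\mathcal N_{12}}r_y.
\end{equation}

\emph{Step 2: the operator $\mathcal L$.}
For $t\in[0,M]$,
\begin{equation}\label{eq:difference}
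 \nabla_{y,t}F(\omega)=(e^t-e^{\omega(y)})\int_0^1(\partial_yF)(U_\vartheta\omega)\,d\vartheta,
\end{equation}
where $U_\vartheta$ replaces $e^{\omega(y)}$ by $(1-\vartheta)e^{\omega(y)}+\vartheta e^t$.
The map $U_\vartheta$ sends $\mathcal N_n$ into $\mathcal N_{n+1}$.
It is affine in the variables $e^{\omega(\cdot)}$, with a diagonal linear part whose entries lie in $[0,1]$.
The factor $e^t-e^{\omega(y)}$ has bounded seminorms. It follows that
\[
 \sum_{y\in V}\bar\pi_y\sup_{t\in[0,M]}\|\nabla_{y,t}F\|_n\leq C\|F\|_{n+1}.
\]
Together with \eqref{eq:rates}, this gives
\begin{equation}\label{eq:L}
 \|(1-\mathcal L)F\|_n\lesssim I\,\|F\|_{n+1},\qquad n\leq11.
\end{equation}

\emph{Step 3: the function $\Gamma$.}
Apply \eqref{eq:difference} to $F=a$, for which $\partial_ya=p(y)$ is tame.
Since $2^j\epsilon=\tau^{-2}$, we get $\|\xi\nabla_{y,t}a\|_{12}\lesssim\tau^{-2}s_0(y)$.
By \eqref{eq:algebra}, \eqref{eq:rates} and \eqref{eq:mass},
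\[
 \|\Gamma\|_{12}\lesssim1+\sum_{y\in V}\pi_y\bigl(1+\tau^{-2}s_0(y)\bigr)^{12}\lesssim R.
\]
Now let $(\omega,\zeta)\in\mathcal N_{12}$, $y\in W_0$ and $|t-\omega(y)|\geq\kappa$.
Then \eqref{eq:difference} shows that
\[
 \tau^{-3}\lesssim|\xi\nabla_{y,t}a|\lesssim\tau^{-1}.
\]
For large $j$ the middle term is thus at most $1$, and $1-\cos(\xi\nabla_{y,t}a)\gtrsim\tau^{-6}$.
All other contributions to $\operatorname{Re}\Gamma$ are nonnegative.
By \eqref{eq:kappa}, \eqref{eq:rates} and \eqref{eq:mass}, we have $\operatorname{Re}\Gamma\gtrsim\tau^{-6}R$ on $\mathcal N_{12}$.
Hence \eqref{eq:algebra} yields
\begin{equation}\label{eq:Gamma}
 \|1/\Gamma\|_{12}\lesssim\tau^{78}R^{-1}.
\end{equation}

Combining \eqref{eq:L} and \eqref{eq:Gamma}, we obtain
$\|A_{k+1}\|_{11-k}\lesssim\tau^{80}R^{-1/4}\|A_k\|_{12-k}$ for $0\leq k\leq9$.
Thus $\|A_{10}\|_2\lesssim R^{800\delta-5/2}$.
Since $800\delta<1/2$ and $R\geq j$, we conclude that $\|A_{10}\|_2\leq Cj^{-2}$.
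This contains the assertion at $\omega_0$.
\end{proof}

\section{The regularity for a fixed target}\label{sect:fixed}
In this section $x\neq0$ is fixed and we assume (B1).
We treat the potential $\beta\omega$ with $0<\beta\leq1$.
Constants do not depend on $\beta$ unless we say so.

\subsection{Active sites and good blocks}
Let $\lo$ and $\hi$ be the pointwise minimum and maximum of two independent copies of $\omega$.
Let $(\eta_y)_{y\in\Z^d}$ be fair $\{0,1\}$-valued coins, independent of each other and of these copies.
The potential equal to $\beta\lo(y)$ if $\eta_y=1$, and to $\beta\hi(y)$ if $\eta_y=0$, has the law of $\beta\omega$.
Let $X$ be the value of $e(0,x)$ in this potential.
By \eqref{eq:annealed} applied to $\beta\lo$, almost surely
\begin{equation}\label{eq:finite}
 \{y;v_{\beta\lo}(y)>\theta\}\text{ is finite for every }\theta>0.
\end{equation}

Call a site $y\notin\{x,x-e_1\}$ \emph{active} if
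\[
 \lo(y)+\kappa\leq\hi(y)\leq1/\kappa\qquad\text{and}\qquad\lo(y+e_1)\geq\kappa.
\]
By (B1), we can fix $\kappa\in(0,1)$ so that this has positive probability.
At an active site, $\Delta(y):=e^{\beta\hi(y)}-e^{\beta\lo(y)}$ lies between $\kappa\beta$ and $C\beta$.
If $\sigma\geq\beta\lo$, $z$ is active and $z':=z+e_1$, then the Harnack inequality gives
\[
 g_\sigma(y,z)\leq\frac{2d}{1-e^{-\beta\kappa}}\,g_\sigma(y,z')(e^{\sigma(z')}-1).
\]
By Lemma~\ref{lem:green}(2),
\begin{equation}\label{eq:rowsum}
 \beta\sum_{z\text{ active}}g_\sigma(y,z)\leq C_1:=4d/\kappa,\qquad y\neq x,\quad\sigma\geq\beta\lo.
\end{equation}

For an even integer $L$, divide $\Z^d$ into the blocks $B(q):=Lq+\{0,\dots,L-1\}^d$.
Given $M_L<\infty$, call $B(q)$ \emph{good} if it contains an active site
and $\hi\leq M_L$ on every $B(q')$ with $\|q'-q\|_\infty\leq1$.
A block \emph{borders} a set $W$ if it is disjoint from $W$ and shares a face with a block which meets $W$.

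\begin{lem}\label{lem:contour}
For every $A>0$ there are $L$, $M_L$ and events $G_n$, depending only on $(\lo,\hi)$, with
$\P(G_n^c)\leq2\exp\{-An^{(d-1)/d}\}$ and the following property.
On $G_n$, every finite connected set $W\ni x$ with $\#W\geq n$ is bordered by at least $n^{(d-1)/d}/(2L^{d-1})$ good blocks.
\end{lem}
\begin{proof}
Sites with even first coordinate are active independently of each other.
Hence for large $L$ we can choose $M_L$ so that a block is bad with probability at most $e^{-cL^d}$,
where $c$ does not depend on $L$.

The set $\mathcal W:=\{q;B(q)\cap W\neq\emptyset\}$ is finite and connected.
Let $\partial\mathcal W$ consist of its neighbors in the infinite component of its complement.
This exterior boundary is $\ell^\infty$-connected, see \cite{Tim}.
It meets every coordinate half-line which starts in $\mathcal W$.
By the Loomis--Whitney inequality, its size $l$ is therefore at least $l_0:=n^{(d-1)/d}/L^{d-1}$.
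It also has a point within distance $l$ of the index of the block containing $x$.
Thus there are at most $e^{Cl}$ possible boundaries of size $l$, with $C=C(d)$.

Blocks whose indices agree modulo $3$ are good independently of each other.
So at least half of $l$ given blocks are bad with probability at most $2^l\exp\{-cL^dl/(2\cdot3^d)\}$.
Let $G_n$ be the event that this happens for no possible boundary of size $l\geq l_0$.
For large $L$, the union bound gives $\P(G_n^c)\leq2\exp\{-c'Ln^{(d-1)/d}\}$, with $c'>0$ independent of $L$.
It remains to take $L\geq A/c'$.
\end{proof}

\subsection{Smoothing at one scale}
Fix $A$, $L$ and $M_L$ as in Lemma~\ref{lem:contour}.
Let $\Xi\subset\Z^d\setminus\{x\}$ be a finite connected set containing $0$ and all neighbors of $x$,
and let $\Lambda$ be any number with $\Lambda\geq\prod_{z\in\Xi}2de^{\hi(z)}$.
By Lemma~\ref{lem:green}(1),
\begin{equation}\label{eq:uv}
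 \Lambda^{-1}v_\sigma(y)\leq u_\sigma(y)\leq\Lambda v_\sigma(y),\qquad y\neq x,\quad\sigma\leq\hi.
\end{equation}
For $0<\theta<1$, let $W(\theta)$ be the connected component of $x$ in $\{v_{\beta\hi}>\theta\}$.

\begin{prop}\label{prop:scale}
There are constants $c,C,C_2$, depending only on $d,\kappa,L,M_L$ and $\Lambda$, with the following property.
Put $\theta_j:=(C_2\beta2^j)^{-1/2}$.
Suppose that $\theta_j<1$, that \eqref{eq:finite} and $G_n$ hold, and that $\#W(\theta_j)\geq n$.
Then the conditional law $\mu_0$ of $X$ given $(\lo,\hi)$ satisfies
\[
 |\mu_0*\psi_j|\leq C\exp\{-cn^{(d-1)/d}\}\,\mu_0*\chi_j.
\]
\end{prop}
\begin{proof}
We fix $(\lo,\hi)$ and write $\theta:=\theta_j$.
The constants in Steps 1--3 do not depend on $\theta$, and $C_2$ is determined in Step 3.

\emph{Step 1: exploration.}
Reveal the coins at all inactive sites.
For a set $D$ of active sites, let $v^D$ be the function $v$ computed after
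the coins at active sites outside $D$ are replaced by $0$. It increases with $D$. Define
\[
 D_0:=\emptyset,\qquad D_{i+1}:=\{y\text{ active};v^{D_i}(y)>\theta\}.
\]
These sets increase, and by \eqref{eq:finite} they stabilize at a finite set $D$.
Only the coins in $D$ and at inactive sites have been inspected.
Given $D$ and these coins, the coins on the set $U$ of remaining active sites are therefore still independent and fair.
Moreover,
\[
 U=\{y\text{ active};v^D(y)\leq\theta\}.
\]

Put $h:=(2de^{M_L})^{2dL}$, and let $W$ be the component of $x$ in $\{v^D>\theta/h\}$.
It is finite and contains $W(\theta)$.
Take a good block bordering $W$, together with an adjacent block which meets $W$.
Their union contains a site with $v^D>\theta/h$ and a site with $v^D\leq\theta/h$.
By the Harnack inequality, $\theta/h^2\leq v^D\leq\theta$ on the whole union.
Lemma~\ref{lem:contour} thus shows that the finite set
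\[
 \Sigma:=\{y\in U;v^D(y)\geq\theta/h^2\}
\]
has at least $cn^{(d-1)/d}$ elements.

\emph{Step 2: a weakly interacting subset.}
Let $k$ be a large integer.
Partition $\Sigma$ into $k$ classes so as to minimize the sum of $g_{\beta\lo}(y,z)$
over pairs of distinct sites in the same class.
Moving one site to another class cannot decrease this sum.
By symmetry and \eqref{eq:rowsum}, a largest class $Y$ therefore satisfies
\begin{equation}\label{eq:weak}
 N:=\#Y\geq\frac{\#\Sigma}{k},\qquad
 \beta\sum_{z\in Y\setminus\{y\}}g_{\beta\lo}(y,z)\leq\frac{C_1}{k}\quad(y\in Y).
\end{equation}
Ties are broken by a fixed rule, so $Y$ is chosen without looking at the coins in $U$.
Now reveal all coins outside $Y$, and let $\sigma$ be the potential obtained by putting $\eta=0$ on $Y$.
Since $v^D\leq\theta$ on $U$, Lemma~\ref{lem:green}(3) and \eqref{eq:rowsum} give $v^D\leq v_\sigma\leq v^D+C\theta$.
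Together with \eqref{eq:uv}, this shows
\begin{equation}\label{eq:level}
 c\theta\leq u_\sigma(y),\,v_\sigma(y)\leq C\theta,\qquad y\in Y,
\end{equation}
with constants independent of $k$.

\emph{Step 3: expansion in the remaining coins.}
For $y\in Y$, put $t(y):=\Delta(y)/(1-\Delta(y)g_\sigma(y,y))$.
By Lemma~\ref{lem:green}(4) and \eqref{eq:rowsum}, $\kappa\beta\leq t(y)\leq C\beta$.
Let $v$ be computed with the true coins, and put $f(y):=\eta_y\Delta(y)v(y)$ for $y\in Y$.
Lemma~\ref{lem:green}(3) says that $v=v_\sigma+\sum_{z\in Y}g_\sigma(\cdot,z)f(z)$.
Solving for the diagonal term, we get
\[
 f(y)=\eta_yt(y)\Biggl(v_\sigma(y)+\sum_{z\in Y\setminus\{y\}}g_\sigma(y,z)f(z)\Biggr),\qquad y\in Y.
\]
By \eqref{eq:weak}, the off-diagonal matrix $t(y)g_\sigma(y,z)$ has row sums at most $C/k$.
For large $k$ we may iterate, which gives
\[
 X=v_\sigma(0)+\sum_{y\in Y}b_y\eta_y+\mathcal R(\eta),\qquad b_y:=u_\sigma(y)t(y)v_\sigma(y).
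\]
Here $\mathcal R$ is a series of monomials in $(\eta_y)_{y\in Y}$ with nonnegative coefficients.
Denote the sum of these coefficients by $|\mathcal R|$.
By \eqref{eq:level}, there are $C_2,C_3\geq1$, independent of $\theta$ and $k$, such that
\[
 C_2^{-1}\beta\theta^2\leq b_y\leq C_2\beta\theta^2,\qquad|\mathcal R|\leq C_3N\beta\theta^2/k.
\]
This is the constant $C_2$ of the statement, so that $C_2\beta\theta^2=2^{-j}$.

\emph{Step 4: cancellation.}
Let $\mu'$ be the law of $X$ given everything except the coins in $Y$, and let $2^{j-1}\leq|\xi|\leq2^{j+1}$.
Then $1/(2C_2^2)\leq|\xi|b_y\leq2$. Averaging over one coin gives
\[
 \bigl|\E[\eta_ye^{i\xi b_y\eta_y}]\bigr|=\frac12\leq\cos(\xi b_y/2)=\bigl|\E[e^{i\xi b_y\eta_y}]\bigr|.
\]
Hence the average of any monomial times $\exp\{i\xi\sum_yb_y\eta_y\}$ has modulus at most $\prod_y\cos(\xi b_y/2)$.
Expanding $e^{i\xi\mathcal R}$ into monomials, we obtain
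\[
 |\hat\mu'(\xi)|\leq e^{|\xi||\mathcal R|}\prod_{y\in Y}\cos(\xi b_y/2)
 \leq\exp\biggl\{\frac{2C_3N}{k}-\frac{N}{32C_2^4}\biggr\}.
\]
Fix $k\geq C_3$ so large that the right side is at most $e^{-cN}$.
Then $|\mu'*\psi_j|\leq C2^je^{-cN}$.

On the other hand, $\mu'$ is supported in an interval of length $2N2^{-j}$.
Since $\psi_0$ is a Schwartz function, every $t_0$ in this interval satisfies
\[
 |\mu'*\psi_j(t)|\leq C(1+2N)^4\,2^j(1+2^j|t-t_0|)^{-4}.
\]
Take the geometric mean of the two bounds and integrate $t_0$ against $\mu'$.
This gives $|\mu'*\psi_j|\leq Ce^{-cN}\mu'*\chi_j$, with a smaller $c$.
Since $N\geq cn^{(d-1)/d}$, averaging over the revealed information completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ac} and \ref{thm:smooth}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ac}]
Take $\beta=A=1$.
By the Borel--Cantelli lemma, almost surely $G_n$ holds for all large $n$.
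For large $K$, the set $\{\hi\leq K\}$ almost surely has an infinite connected component.
Joining $x$ to it, we find an infinite self-avoiding path from $x$ on which $\hi$ is bounded.
By the Harnack inequality, $v_{\hi}$ decays at most exponentially along this path.
Thus $\#W(\theta_j)\geq cj$ for large $j$, where the constants now depend on $(\lo,\hi)$.
Proposition~\ref{prop:scale} gives
\[
 |\mu_0*\psi_j|\leq Ce^{-c\sqrt j}\,\mu_0*\chi_j
\]
for all large $j$. By Lemma~\ref{lem:criterion}, $\mu_0$ almost surely has a density.
Averaging over $(\lo,\hi)$, we see that the law of $X$ charges no Lebesgue null set.
The same is true for $-\log X$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:smooth}]
Under (B2) we can take the deterministic value $\Lambda:=(2de^M)^{\#\Xi}$. Put
\[
 \gamma_\beta:=-\log E^0\bigl[e^{-\beta MH(e_1)};H(e_1)<\infty\bigr]\in(0,\gamma_1].
\]
The strong Markov property gives $v_{\beta\hi}(y)\geq e^{-\gamma_\beta\|y-x\|_1}$.
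For $j$ larger than a constant depending on $\beta$, we have $\theta_j<e^{-j/4}$.
Then $W(\theta_j)$ contains the $\ell^1$-ball of radius $j/(4\gamma_\beta)$ around $x$.
The cardinality $n$ of this ball satisfies $n^{(d-1)/d}\geq c_d(j/\gamma_\beta)^{d-1}$, where $c_d$ depends only on $d$.

Choose $A:=2\gamma_1^{d-1}/c_d$, and let $\mu$ be the law of $X$.
We use Proposition~\ref{prop:scale} on $G_n$, and the bound $|\psi_j|\leq C2^j$ on its complement. This gives
\begin{align*}
 |\mu*\psi_j|
 &\leq Ce^{-c(j/\gamma_\beta)^{d-1}}\mu*\chi_j+C2^je^{-Ac_d(j/\gamma_\beta)^{d-1}}\\
 &\leq Ce^{-c(j/\gamma_\beta)^{d-1}}(1+\mu*\chi_j),
\end{align*}
with $c$ independent of $\beta$. We now apply Lemma~\ref{lem:criterion}.
If $d\geq3$, the density of $X$ belongs to $C^\alpha$ for every noninteger $\alpha>0$.
If $d=2$, it belongs to $C^\alpha$ for every noninteger $0<\alpha<c/\gamma_\beta$.
In the latter case, recurrence implies that $\gamma_\beta\to0$ as $\beta\to0$.
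Finally, $\Lambda^{-1}\leq X\leq1$, so the density of $-\log X$ has the same regularity as that of $X$.
\end{proof}

\end{document}
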